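\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{problem}[lemma]{Problem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{The Price of an Unknown Sensitivity Space:\\ Tight Bounds for Competing with Elliptic Gaussian Noise}
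\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a sum of $d$-dimensional vectors, Gaussian noise shaped to the smallest ellipse around the sensitivity space has nearly optimal mean squared error under approximate differential privacy. That ellipse can be computed when the space has few vertices or special structure. In general, the space is a convex body that we can only query, and it has been unclear how much of the ellipse's accuracy an efficient mechanism can retain.

This paper answers that question up to logarithmic factors. Finding an ellipse with polynomially many queries loses a factor of $d$. We give a polynomial-time mechanism that loses only $d^{1/3}$ on every body, and we prove that no mechanism does better without $\exp(\Omega(d^{2/3}))$ queries. With no access to the body, the optimal loss is $d^{2/3}$. In that setting our mechanism is also instance optimal: on every database, it nearly matches the best error attainable over the rotations and subsets of that database.
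\end{abstract}

\section{Introduction}
The Gaussian mechanism is the standard way to release a sum of vectors under approximate or concentrated differential privacy (DP). If each vector lies in a symmetric convex body $K\subset\R^d$, the convex hull of the sensitivity space, then the noise may take the shape of any ellipse containing $K$. Nikolov, Talwar, and Zhang~\cite{NTZ13} showed that a well-chosen ellipse is within polylogarithmic factors of every $(\eps,\delta)$-DP mechanism. Its mean squared error can be $d$ times smaller than that of spherical noise.

Using this result requires finding the ellipse. A semidefinite program does so from a list of the vertices of $K$~\cite{ENU20,DA26}, but the list is often exponentially long. Nikolov and Tang~\cite{NT23} avoid the list under a cotype assumption. Joseph and Yu~\cite{JY23} derived the optimal ellipse by hand for counts and votes. They suggested that the general task may be hard, and argued that analyzing each sensitivity space separately is worth the effort.

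Under pure DP, such analysis is not needed for polynomial running time. The nearly optimal mechanisms of~\cite{HT10,BDKT12} are built from convex body sampling, for which an oracle suffices. We ask whether approximate DP can be automated in the same way and, if it cannot, how much is lost.

\subsection{Contributions}
Let $\Gamma(K)^2$ be the least sum of squared axis lengths of an ellipse containing $K$. Up to a factor that depends only on the privacy parameters, this is the mean squared error of optimal elliptic Gaussian noise. We study three ways of competing with it.

\begin{problem}[Oracle]
Given a database in $K$ and an oracle for linear optimization over $K$, privately release the sum. The mechanism may be biased, and its noise and its queries may depend on the data.
\end{problem}

\begin{problem}[Blind]
Release the sum with no access to $K$ beyond a crude bound on its radius.
\end{problem}

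\begin{problem}[Ellipse]
Given only the oracle, find a small ellipse containing $K$.
\end{problem}

In the informal statements, $\eps=1$, $\delta\le 1/d$, and both $1/\delta$ and the database size are polynomial in $d$. Our main result determines the price of Oracle.

\begin{theorem}[Informal]
A polynomial-time $(\eps,\delta)$-DP mechanism has mean squared error $\tO(d^{1/3})\,\Gamma(K)^2$ for every $K$. Every $(\eps,\delta)$-DP mechanism making at most $\exp(d^{2/3}/20)$ queries has mean squared error $\Omega(d^{1/3})\,\Gamma(K)^2$ for some $K$.
\end{theorem}

The upper bound cannot be reached by finding an ellipse, since the price of Ellipse is $\tilde\Theta(d)$ (Theorem~\ref{thm:ellipse}). It also cannot be reached under concentrated DP, where the price is $\Omega(\sqrt d)$ (Theorem~\ref{thm:cdp}). Our mechanism instead shapes its noise with the data. Each point slowly raises its weight in the noise covariance for as long as the other points can hide it.

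A different post-processing of the same private release solves Blind. Here we characterize the achievable error database by database.

\begin{theorem}[Informal]
One polynomial-time $(\eps,\delta)$-DP mechanism has mean squared error $\tO(\omega(X)^2)$ on every database $X$, for an explicit quantity $\omega(X)$. Every $(\eps,\delta)$-DP mechanism, even one designed for $X$, has mean squared error $\Omega(\omega(X)^2)$ on some rotation of a subset of $X$. Consequently, the price of Blind is $\tilde\Theta(d^{2/3})$.
\end{theorem}

These results put a value on the problem-specific analysis that Joseph and Yu advocate: it can be worth a factor of $d^{1/3}$ over every query-efficient method, and essentially no more. They have three limitations. The logarithmic factors and constants are large, and the dependence on $1/\eps$ is polynomial but not optimized. The query lower bounds say nothing about bodies with explicit descriptions. Finally, the exponent for concentrated DP remains open between $1/2$ and $1$.

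\subsection{Related Work}
The closest algorithms add noise shaped by an unreleased empirical covariance. This idea is due to Brown et al.~\cite{BGSUZ21}, and it was made efficient in~\cite{BHS23,KDH23} by stably removing points of high leverage. Those algorithms test whether the data are well behaved and may abort otherwise. Ours must be accurate on every database, including databases with far fewer than $d$ points. Its use of logarithmically many noisy rounds resembles private core decomposition~\cite{DLRSSY22}.

Dagan et al.~\cite{DJYZZ24} studied private mean estimation for anisotropic distributions, and Gaucher et al.~\cite{GLSUZ26} proved that dimension-free guarantees are impossible there when the covariance is unknown. Blind is a worst-case counterpart of that problem. Private subspace estimation~\cite{SS21,T24} also exploits unknown low-dimensional structure, under general position or spectral gap conditions. Instance optimality over subsets was studied in~\cite{HLY21,DKSS23}. The mean estimator of~\cite{HLY21} is within a factor of about $\sqrt d$ of its benchmark in $\ell_2$ error. Our benchmark also ranges over rotations, which makes a polylogarithmic factor possible.

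Projecting a noisy sum onto a multiple of $K$ comes from~\cite{NTZ13}. It was implemented with linear optimization in~\cite{DNT15} and applied at several scales in~\cite{BBNS19}. Its error grows with the number of points, so we apply it only to small sets of leftovers. Our lower bounds combine a symmetry version of the fingerprinting argument~\cite{BUV14} with the hidden spikes used to prove that radii are hard to approximate~\cite{BGKKLS01}.

\section{Preliminaries}
A database $X$ is a finite multiset in $\R^d$, and $s(X)$ is its sum. We write $\|\cdot\|$ for the $\ell_2$ norm, $B_2^d$ for its unit ball, $CH$ for convex hull, and $\err(\calM,X)=\E\|\calM(X)-s(X)\|^2$. Running time counts operations on real numbers, including Gaussian draws.

\begin{definition}[\cite{DMNS06,BS16}]
Two databases are \emph{neighbors} if one is the other plus one point. A mechanism $\calM$ is \emph{$(\eps,\delta)$-DP} if $\P[\calM(X)\in S]\le e^\eps\P[\calM(X')\in S]+\delta$ for all neighbors $X,X'$ and events $S$. It is \emph{$\rho$-CDP} if the R\'enyi divergences satisfy $D_a(\calM(X)\|\calM(X'))\le\rho a$ for all neighbors and all $a>1$.
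\end{definition}

\begin{lemma}[\cite{BS16,M17,EH14}]\label{lem:renyi}
Let $a>1$.
\begin{enumerate}
\item If, after every history, step $t$ of two processes has conditional laws with $D_a\le r_t$, then their transcripts have $D_a\le\sum_t r_t$.
\item If $D_a(P\|Q)\le r$, then $P(S)\le e^{r+\ln(1/\delta)/(a-1)}Q(S)+\delta$ for all $S$ and all $\delta\in(0,1)$.
\item Under $\rho$-CDP, adding or removing $m$ points changes the output law by at most $\rho m^2$ in KL divergence.
\item If $v>0$, $t>-1$, and $(a-1)t<1$, then
\[
D_a\big(\calN(\mu,(1+t)v)\,\|\,\calN(0,v)\big)=\frac{a\mu^2}{2v(1-(a-1)t)}-\frac{\ln(1+t)}2-\frac{\ln(1-(a-1)t)}{2(a-1)}.
\]
\end{enumerate}
\end{lemma}

\subsection{Ellipses and Oracles}
A \emph{body} is a compact convex set $K=-K$ with nonempty interior. Its support function is $h_K(g)=\max_{x\in K}\ip gx$.

\begin{definition}
$\Gamma(K)^2=\min\{\tr\Sigma:\Sigma\succeq0,\ K\subseteq\Sigma^{1/2}B_2^d\}$.
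\end{definition}

For an optimal $\Sigma$, adding $\calN(0,\Sigma/2\rho)$ to the sum is $\rho$-CDP on databases in $K$ and has error $\Gamma(K)^2/2\rho$. Note that $h_K(g)^2\le g^T\Sigma g$ and that every point of $K$ has norm at most $\Gamma(K)$.

An \emph{optimization query} $g$ returns the maximizer of $\ip g\cdot$ over $K$ that has least norm. Our mechanism uses only these queries and works with any tie-breaking rule. Our lower bounds also allow \emph{projection queries}, which return the point of $K$ nearest to a given point and therefore answer membership and separation. We write $\calM^K$ for $\calM$ with oracle $K$. We call $\calM$ private if each $\calM^K$ is private on databases in $K$. Its queries are not part of its output.

\subsection{Geometry}
The hard points in a database are those that the other points cannot explain.

\begin{definition}\label{def:omega}
For a finite nonempty set $Y$, let $\sep(Y)=\min_{y\in Y}\dist(y,\spn(Y\setminus\{y\}))$. For $\sigma>0$, call $Y$ \emph{$\sigma$-separated} if $\sep(Y)\ge\sigma$. Define $\omega(\emptyset)=0$ and
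\[
\omega(X)=\max_{\emptyset\ne Y\subseteq X}\ \min\big\{\|s(Y)\|,\ \sqrt d\,\sep(Y)\big\}.
\]
\end{definition}

A $\sigma$-separated set has at most $d$ points, and its nonempty subsets are $\sigma$-separated. Taking singletons shows that $\omega(X)\ge\max_{x\in X}\|x\|$. The next lemma is proved in Appendix~\ref{app:prelims}.

\begin{lemma}\label{lem:geometry}
Let $X$ be a database in $K$, and let $\Gamma=\Gamma(K)$.
\begin{enumerate}
\item For weights $w_x\ge0$, $\tr\big[(\sum_{x\in X}w_xxx^T)^{1/2}\big]\le\Gamma\,(\sum_{x\in X}w_x)^{1/2}$.
\item A $\sigma$-separated subset of $K$ has at most $\Gamma^2/\sigma^2$ points.
\item $\omega(X)\le d^{1/3}\Gamma$.
\item If all points of $X$ have norm at most $R$ and lie within distance $t$ of one $k$-dimensional subspace, then $\omega(X)\le2\max\{kR,\ t\sqrt d\}$.
\end{enumerate}
\end{lemma}

\section{Release}\label{sec:release}
Both of our mechanisms post-process one private release, which takes a database in $B_2^d$ and does not use $K$. Proofs for this section appear in Appendix~\ref{app:release}.

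\subsection{Release Algorithm}
The parameters are $d\ge2$, $\eps\in(0,1]$, $\delta\in(0,1/2]$, a smallest scale $\tau_0\in(0,1]$, and a size bound $N\ge2$. The size bound matters only for accuracy. Set
\[
L=\Big\lceil\log_2\frac{Nd}{\eps\delta\tau_0}\Big\rceil,\qquad
\theta=\frac{\eps^2}{2^{30}L^4},\qquad
T=\Big\lceil\log_2\frac1{\theta\tau_0^2}\Big\rceil,\qquad
M=\frac{4LT}\theta .
\]
Let $\tau_i=2^i\tau_0$ and $\sigma_i=\tau_i\sqrt\theta/2$, and let $J$ be the first index with $\sigma_J>1$. Then $L\ge3$, $J+1\le T\le17L$, and $\tau_J\le4/\sqrt\theta$. In formal statements, $\tO$ hides a fixed polynomial in $L/\eps$. In particular, $1/\theta$, $M$, and $\tau_J$ are $\tO(1)$.

Algorithm~\ref{alg:filter} gives each point a weight in the noise covariance. The weights start so small that spherical noise of scale $\tau$ hides them. A point keeps doubling its weight until a noisy test finds that its leverage is too high. Points that never fail a test are well covered by the noise and enter the sum. The others keep their last weight and are returned as \emph{leftovers}. Repeated points are treated as distinct.

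\begin{algorithm}[ht]
\caption{$\mathsf{Filter}(X,\tau,\alpha)$}\label{alg:filter}
\begin{algorithmic}[1]
\STATE Set $\beta=\alpha\theta$, $A=X$, and $w_x=\alpha2^{-T}$ for each $x\in X$
\FOR{$T$ rounds}
\STATE Compute $W=\sum_{x\in X}w_xxx^T$ and $H=\tau^2I+W$
\STATE Give each $x\in A$ the score $\min\{w_xx^TH^{-1}x,\ 2\beta\}+\calN(0,\beta^2/(800L))$
\STATE Remove from $A$ every point whose score exceeds $\beta$
\STATE Double $w_x$ for each $x\in A$
\ENDFOR
\STATE Recompute $W$ and $H$, and set $\Sigma=(H^{-1}+\theta I)^{-1}$
\RETURN $s(A)+\calN(0,\Sigma)$ and the leftovers $X\setminus A$
\end{algorithmic}
\end{algorithm}

A small $\alpha$ adds little noise per point but leaves many leftovers. Algorithm~\ref{alg:release} therefore starts with a tiny $\alpha$ and doubles it as the leftovers shrink. It does this separately at each scale.

\begin{algorithm}[ht]
\caption{$\mathsf{Release}(X)$}\label{alg:release}
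\begin{algorithmic}[1]
\FOR{$i=0,\ldots,J$}
\STATE Set $F_i=X$ and $y_i=0$
\FOR{$\alpha=2^{-L},2^{-L+1},\ldots,1$}
\STATE Update $(y,F_i)\gets\mathsf{Filter}(F_i,\tau_i,\alpha)$ and $y_i\gets y_i+y$
\ENDFOR
\STATE Set $n_i=|F_i|+\calN(0,1/\theta)$
\ENDFOR
\RETURN $(y_i,n_i)_{i=0}^J$
\end{algorithmic}
\end{algorithm}

Thus $y_i$ is $s(X)-s(F_i)$ plus noise. The running time is $\tO(|X|d^2+d^3)$.

\subsection{The Release Is Private}
A new point could in principle start a cascade of removals. The proof avoids tracking cascades by showing that the scores of all the \emph{other} points are jointly private. The new point always has leverage $O(\beta)$. It therefore changes each other score by $O(\beta^2)$, and these changes sum to $O(\beta)$. Their $\ell_2$ norm is $O(\beta^{3/2})$, which is far below the noise in the tests.

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:release} is $(\eps,\delta)$-DP on databases in $B_2^d$ of any size.
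\end{lemma}

\subsection{The Leftovers Are Separated}
Call a run \emph{good} if the noise in every score has magnitude at most $\beta/2$, for the $\beta$ of its call. In a good run, only points of high leverage are removed. A maximum volume argument, in the spirit of restricted invertibility~\cite{BT87}, splits them into few separated sets.

\begin{lemma}\label{lem:leftovers}
Let $|X|\le N$. A run is good with probability at least $1-e^{-90L}$. In a good run, the leftovers of each call $\mathsf{Filter}(\cdot,\tau_i,\alpha)$ can be partitioned into at most $M/\alpha$ sets that are $\sigma_i$-separated. In particular, $F_i$ splits into at most $M$ such sets, and $F_J=\emptyset$.
\end{lemma}

\section{Oracle}\label{sec:oracle}
Proofs for this section appear in Appendix~\ref{app:oracle}.

\subsection{Oracle Mechanism}
Suppose for intuition that $\Gamma(K)=1$. By Lemmas~\ref{lem:geometry} and~\ref{lem:leftovers}, $F_i$ has $\tO(1/\tau_i^2)$ points, however large $X$ is. Hence $y_{i+1}-y_i$ is a point of $\tO(1/\tau_i^2)K$ plus noise of scale about $\tau_i$. Projecting onto that multiple of $K$ recovers the point with squared error $\tO(1/\tau_i)$. The differences telescope, so the total error is $\tO(d\tau_0^2+1/\tau_0)$. The best choice is $\tau_0=d^{-1/3}$.

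The mechanism does not know $\Gamma(K)$. It uses the noisy counts and an estimate of the Gaussian width of $K$ instead.

\begin{algorithm}[ht]
\caption{Oracle Mechanism}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE Draw $g_0\sim\calN(0,I)$, and set $b_0=(\sum_{j=1}^dh_K(e_j)^2)^{1/2}$ and $b=b_0+h_K(g_0)$
\STATE Divide $K$ and $X$ by $b$, and run $\mathsf{Release}(X)$ with $\tau_0=d^{-1/3}$
\FOR{$i=0,\ldots,J-1$}
\STATE Let $\hat m_i$ be $n_i+n_{i+1}$ clamped to $[0,2Md]$
\STATE Compute $p_i$ by $\lceil\hat m_i^2\rceil$ Frank--Wolfe steps for minimizing $\|y_{i+1}-y_i-p\|^2$ over $p\in\hat m_iK$
\ENDFOR
\RETURN $b\,(y_0+\sum_ip_i)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:oracle} is $(\eps,\delta)$-DP. It makes $\tO(d^2)$ optimization queries and takes $\tO(|X|d^2+d^3)$ further time. For every body $K$ and every database $X$ in $K$ with $|X|\le N$, its error is $\tO(d^{1/3})\,\Gamma(K)^2$.
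\end{theorem}

\subsection{Beating $d^{1/3}$ Is Inefficient}
The \emph{symmetrization} $\bar\calM^K(X)$ of a mechanism draws a uniformly random orthogonal matrix $U$ and returns $U^{-1}\calM^{UK}(UX)$. It has the same privacy and query bounds as $\calM$, and its error is the average of the errors of $\calM$ on the rotated instances. The joint law of its queries and output is invariant under every orthogonal map that preserves $K$ and fixes the points of $X$.

Call a random vector \emph{$Y$-invariant} if its law is preserved by all orthogonal maps that fix $Y$ pointwise. When a point $y$ of a separated set is removed, invariance leaves almost none of the output in the direction that distinguishes $y$. Privacy forces the same behavior when $y$ is present. Since this holds for every $y$, the output is biased.

\begin{lemma}\label{lem:symmetry}
Let $d\ge32$, and let $Y$ be $\sigma$-separated with $|Y|\le(d+1)/2$ and $\ip y{s(Y)}\ge0$ for all $y\in Y$. Let $Z$ be $Y$-invariant. For each $y\in Y$, let $Z_y$ be $(Y\setminus\{y\})$-invariant with
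\[
\P[Z\in S]\le3\,\P[Z_y\in S]+2/d\quad\text{for all events }S.
\]
If $\E\|Z-s(Y)\|^2\le\kappa^2$ and $\E\|Z_y-s(Y\setminus\{y\})\|^2\le\kappa^2$ for all $y$, where $\kappa\ge0$, then
\[
\kappa\ge\min\{\|s(Y)\|/2,\ \sigma\sqrt d/23\}.
\]
\end{lemma}

An oracle could break this symmetry by revealing the missing point. A small ball prevents that, provided the remaining data do not already point toward it.

\begin{lemma}\label{lem:hide}
Let $r>0$, and let the finite set $Y$ span a subspace $E$ of dimension at most $d/2$. Let $\|y\|\le2$, and suppose the projection of $y$ onto $E$ has norm at most $r/2$. Define
\[
K_0=CH(rB_2^d\cup\pm Y),\qquad K_1=CH(K_0\cup\{\pm y\}).
\]
On any database in $Y$, the outputs of a symmetrized $q$-query algorithm with oracles $K_0$ and $K_1$ are within total variation distance $2qe^{-dr^2/64}$.
\end{lemma}

The hard instance has about $d^{2/3}$ nearly orthogonal points with a common component of length $d^{-1/6}$. That component is short enough to hide in the ball, but it adds up to about $\sqrt d$.

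\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large, and let $\calM$ be a $(1,1/d)$-DP mechanism making at most $\exp(d^{2/3}/20)$ queries. There are a body $K$ with $\Gamma(K)^2\le6d^{2/3}$ and a database $X$ in $K$ with $|X|\le d$ such that $\err(\calM^K,X)\ge d/529$.
\end{theorem}

\subsection{Concentrated Privacy Costs More}
Under CDP, even a point that occurs $\Theta(d^{1/4})$ times can stay hidden. This gives a larger lower bound and shows that Theorem~\ref{thm:upper} has no CDP analogue.

\begin{theorem}\label{thm:cdp}
Let $d$ be sufficiently large, and let $\calM$ be a $1$-CDP mechanism making at most $\exp(\sqrt d/128)$ queries. There are a body $K$ with $\Gamma(K)^2\le2\sqrt d$ and a database $X$ in $K$ with $|X|\le d$ such that $\err(\calM^K,X)=\Omega(d)$.
\end{theorem}

\section{Blind}\label{sec:blind}
Proofs for this section appear in Appendix~\ref{app:blind}.

\subsection{Blind Mechanism}
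Without an oracle, we drop the leftovers. Once $\sigma_i\sqrt d>\omega(X)$, the sum of each $\sigma_i$-separated set has norm at most $\omega(X)$, so dropping $F_i$ is cheap. We adapt to this unknown scale by Lepski's method~\cite{L91}.

Given a tolerance $\eta\in(0,1]$, the \emph{blind mechanism} runs Algorithm~\ref{alg:release} with $\tau_0=\eta/\sqrt d$. It returns $y_i$ for the smallest $i$ such that
\begin{equation}\label{eq:lepski}
\|y_i-y_j\|\le4M\tau_j\sqrt d\quad\text{for all }j>i.
\end{equation}

\begin{theorem}\label{thm:blind}
The blind mechanism is $(\eps,\delta)$-DP and takes $\tO(|X|d^2+d^3)$ time. On every database $X$ in $B_2^d$ with $|X|\le N$, its error is $\tO(\omega(X)^2+\eta^2)$.
\end{theorem}

The hidden factor is polylogarithmic in $1/\eta$, so the radius bound used to scale the data into $B_2^d$ can be very loose. By Lemma~\ref{lem:geometry}, the error is $\tO(k^2R^2+dt^2+\eta^2)$ on data of radius $R$ within distance $t$ of a $k$-dimensional subspace. This holds for all $k$ at once and needs no spectral gap.

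\subsection{The Blind Mechanism Is Instance Optimal}
Lemma~\ref{lem:symmetry} gives a matching lower bound for every database.

\begin{theorem}\label{thm:instance}
Let $d\ge32$, let $X$ be a database in $B_2^d$, and let $\calM$ be $(1,1/d)$-DP on databases in $B_2^d$. There are $Y\subseteq X$ and an orthogonal matrix $U$ with $\err(\calM,UY)\ge\omega(X)^2/529$.
\end{theorem}

Comparing $\omega$ with $\Gamma$ gives the price of Blind.

\begin{corollary}\label{cor:blind}
For every body $K\subseteq B_2^d$, the blind mechanism has error $\tO(d^{2/3}\Gamma(K)^2+\eta^2)$ on databases in $K$ of size at most $N$. Conversely, for $d\ge32$, every $(1,1/d)$-DP mechanism that makes no queries has error $\Omega(d^{2/3})$ on some database of size at most $d$ in some body with $\Gamma(K)\le1$.
\end{corollary}

\section{Ellipse}
For comparison, we record the price of finding the ellipse itself. The bounding box is nearly the best one can do. The lower bound adapts the hidden spike argument of~\cite{BGKKLS01}, and the proof appears in Appendix~\ref{app:ellipse}.

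\begin{theorem}\label{thm:ellipse}
With $d$ queries one can find $\Sigma$ such that $K\subseteq\Sigma^{1/2}B_2^d$ and $\tr\Sigma\le d\,\Gamma(K)^2$. Conversely, let $d$ be sufficiently large and $q\ge1$. Suppose that for every $K$, a $q$-query algorithm outputs $\Sigma$ satisfying $K\subseteq\Sigma^{1/2}B_2^d$ with probability at least $2/3$. Then for some $K$, with probability at least $1/2$,
\[
\tr\Sigma\ge\frac{d}{512\ln(24q)}\,\Gamma(K)^2 .
\]
\end{theorem}

\appendix

\section{Proofs For Preliminaries}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(1) Let $\Sigma$ attain $\Gamma$. The matrix with columns $\sqrt{w_x}\,x$ equals $\Sigma^{1/2}V$ for some $V$ with $\|V\|_F^2\le\sum_xw_x$. The trace in question is the nuclear norm of this matrix, which is at most $\|\Sigma^{1/2}\|_F\|V\|_F$.

(2) Let the $f$ columns of $Q$ form a $\sigma$-separated subset of $K$, and let $\lambda_1\ge\cdots\ge\lambda_f>0$ be the singular values of $Q$. Each diagonal entry of $(Q^TQ)^{-1}$ is the inverse squared distance from a column to the span of the others. Hence
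\begin{equation}\label{eq:inverse}
\sum_j\lambda_j^{-2}\le f/\sigma^2 .
\end{equation}
Convexity of $\lambda^{-2}$ gives $\sum_j\lambda_j\ge f\sigma$, and part (1) gives $\sum_j\lambda_j\le\Gamma\sqrt f$.

(3) If $\sep(Y)=\sigma>0$, then $\|s(Y)\|\le|Y|\Gamma\le\Gamma^3/\sigma^2$. The minimum in Definition~\ref{def:omega} is therefore at most $(\Gamma^3/\sigma^2)^{1/3}(\sigma\sqrt d)^{2/3}=d^{1/3}\Gamma$.

(4) Suppose $Y\subseteq X$ has $f>k$ points and $\sigma=\sep(Y)>2t$. Its singular values satisfy $\sum_{j>k}\lambda_j^2\le ft^2$. By \eqref{eq:inverse} and Cauchy--Schwarz, $(f-k)^2\le f^2t^2/\sigma^2\le f^2/4$, so $f\le2k$. Thus every $Y$ has $\sep(Y)\le2t$ or $\|s(Y)\|\le2kR$.
\end{proof}

\section{Proofs For Release}\label{app:release}
Each point receives at most $T^2(L+1)$ scores. The noise in each exceeds $\beta/2$ in magnitude with probability at most $2e^{-100L}$. Since $N\le2^L$ and $T\le17L$,
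\begin{equation}\label{eq:union}
2NT^2(L+1)e^{-100L}\le e^{-90L}\le\delta/2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Let $X'=X\cup\{z\}$. For the run on $X'$, draw in advance the noise for every score that $z$ might receive. Condition on these values, and assume for now that each has magnitude at most $\beta/2$.

In either run, the \emph{transcript} lists the scores of the points of $X$, the vectors returned by $\mathsf{Filter}$, and the counts $n_i$. It determines the output. A prefix of the transcript determines the status and weight of every point of $X$, in the same way in both runs. It also determines those of $z$ in the run on $X'$. We fix an arbitrary prefix and compare the laws of the next step. All divergence bounds hold in both directions, at order $a=1+2\ln(2/\delta)/\eps\le3L/\eps$.

If $z$ is not in the input to the current call, that call has the same law in both runs. Otherwise, let $H$ be the current matrix in the run on $X$. In the other run it is $H'=H+w_zzz^T$. Put $\nu=w_zz^TH^{-1}z$, so that $H\preceq H'\preceq(1+\nu)H$.

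\emph{Invariant.} We claim that $\nu\le4\beta$ throughout the call. Initially, $\nu\le\alpha2^{-T}/\tau_0^2\le\beta$. The matrix $H$ only grows, so $\nu$ can increase only when $w_z$ doubles. This happens only after $z$ passes a test. Its leverage in that test is $w_zz^TH'^{-1}z=\nu/(1+\nu)$, and passing implies that this is at most $3\beta/2$. So $\nu\le2\beta$ before the doubling and $\nu\le4\beta$ after it.

\emph{Scores.} Let $v=\sqrt{w_z}H^{-1/2}z$, and let $u_x=\sqrt{w_x}H^{-1/2}x$ for the other input points. Then $\|v\|^2=\nu$ and $\sum_xu_xu_x^T\preceq I$. By the Sherman--Morrison formula, the leverages of $x$ in the two runs are
\[
\ell_x=\|u_x\|^2\qquad\text{and}\qquad\ell_x'=\ell_x-\frac{\ip{u_x}v^2}{1+\nu}\ge\frac{\ell_x}{1+\nu}.
\]
Let $\Delta_x=\min\{\ell_x,2\beta\}-\min\{\ell'_x,2\beta\}\ge0$. The identity for $\ell_x'$ gives $\sum_x\Delta_x\le\nu$, and the inequality gives $\Delta_x\le2\beta\nu$. Hence $\sum_x\Delta_x^2\le2\beta\nu^2\le32\beta^3$. By Lemma~\ref{lem:renyi}(4), one round has divergence at most
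\[
\frac{32a\beta^3}{2\beta^2/(800L)}=12800\,a\beta L .
\]

\emph{Returned vector.} Let $\Sigma$ and $\Sigma'$ be the two covariances. Their inverses differ by a matrix of rank at most one, and $\Sigma\preceq\Sigma'\preceq(1+\nu)\Sigma$. The means differ by $z$ if $z$ remains in $A$, and they agree otherwise. In the first case $w_z=\alpha$, so
\[
z^T\Sigma^{-1}z=\nu/\alpha+\theta\|z\|^2\le5\theta .
\]
After an affine change of variables, the two laws are $\calN(0,I)$ and $\calN(\mu,\mathrm{diag}(1+c,1,\ldots,1))$, with $\|\mu\|^2\le5\theta$ and $0\le c\le4\theta$. Since $ac\le1/2$, applying Lemma~\ref{lem:renyi}(4) to each coordinate bounds the divergence by $a\|\mu\|^2+c/2+c\le11a\theta$.

\emph{Counts.} Given the prefix, the two values of $|F_i|$ differ by at most one. The divergence is at most $a\theta/2$.

There are at most $T$ scales, and at each scale the values of $\beta$ sum to at most $2\theta$. By Lemma~\ref{lem:renyi}(1), the total divergence is at most
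\[
25600\,a\theta LT^2+11a\theta(L+1)T+a\theta T/2\ \le\ 26000\,a\theta LT^2\ \le\ \eps/2 .
\]
Lemma~\ref{lem:renyi}(2) gives the $(\eps,\delta/2)$-DP inequality in both directions for the conditioned run. By \eqref{eq:union}, our assumption on the noise of $z$ fails with probability at most $\delta/2$. Averaging over that noise completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leftovers}]
The probability bound is \eqref{eq:union}. In a good run, consider the points removed in one round of $\mathsf{Filter}(\cdot,\tau_i,\alpha)$. They share a weight $w\le\alpha$. With the matrix $H$ of that round, their images $u_x=\sqrt wH^{-1/2}x$ satisfy $\|u_x\|^2>\beta/2$ and $\sum_xu_xu_x^T\preceq I$.

Take any $f\ge1$ of these points, and let $k=\lceil\beta f/4\rceil$. For every subspace $E$ of dimension at most $k-1$, summing over the $f$ points gives
\[
\sum_x\dist(u_x,E)^2>\beta f/2-(k-1)>\beta f/4 .
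\]
So one of their images has distance greater than $\sqrt\beta/2$ from $E$. In particular, some $k$ of the images are linearly independent.

Choose $k$ images that span a parallelotope of maximum volume. Each is at least as far from the span of the other $k-1$ as any of the $f$ images, since otherwise an exchange would increase the volume. The chosen images are therefore $(\sqrt\beta/2)$-separated. The map $H^{1/2}/\sqrt w$ stretches every vector by a factor of at least $\tau_i/\sqrt\alpha$. Hence the corresponding points are $\sigma_i$-separated.

Remove these points and repeat. Each step removes at least a $\beta/4$ fraction of what remains, and $Ne^{-L}<1/4$, so $\lfloor4L/\beta\rfloor$ steps suffice. Over $T$ rounds, this gives at most $4LT/\beta=M/\alpha$ sets. The last call has $\alpha=1$, which proves the claim about $F_i$. Finally, $\sigma_J>1$, so no subset of $B_2^d$ is $\sigma_J$-separated and $F_J=\emptyset$.
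\end{proof}

Both accuracy proofs use the following two observations.

\emph{Conditioning.} The score noise determines all sets and weights. Given the score noise, the remaining noise terms are independent centered Gaussians. In a good run, the input to a call with $\alpha>2^{-L}$ splits into at most $2M/\alpha$ sets that are $\sigma_i$-separated. The call with $\alpha=2^{-L}$ has total weight at most $\alpha N\le1$.

\emph{Rare events.} In every run, $\Sigma\preceq I/\theta$ and $\|s(F_i)\|\le N$, and in Algorithm~\ref{alg:oracle}, $\|p_i\|\le2Md$. For data in $B_2^d$, the distance from either mechanism's estimate to $s(X)$ thus has fourth moment $\tO((N+d)^4)$. By Cauchy--Schwarz, an event of probability $\tO(e^{-90L})$ contributes $\tO(4^Le^{-45L})\le\tO(\tau_0^2)$ to the error. We ignore such events below.

\section{Proofs For Oracle}\label{app:oracle}

\subsection{Proofs For Oracle Mechanism}

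\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every $x\in K$ has $|x_j|\le h_K(e_j)$, so $K\subseteq b_0B_2^d$. Since $b\ge b_0$ is independent of the data, privacy follows from Lemma~\ref{lem:privacy}. Each Frank--Wolfe step takes one query and $O(d)$ time, which gives the resource bounds.

For accuracy, condition on $b$ and on the score noise of a good run. Until the last paragraph, $K\subseteq B_2^d$ is the rescaled body, $\Gamma=\Gamma(K)$, and $\gamma=\E\,h_K(\calN(0,I))$ is its Gaussian width.

\emph{The noise.} By Lemmas~\ref{lem:geometry}(2) and~\ref{lem:leftovers},
\[
|F_i|\le M\min\{d,\ \Gamma^2/\sigma_i^2\},
\]
and every call at scale $i$ has total weight at most $1+2M\Gamma^2/\sigma_i^2$. In such a call, an eigenvalue $\lambda$ of $W$ gives an eigenvalue of $\Sigma$ that is at most
\[
\min\{\tau_i^2+\lambda,\ 1/\theta\}\le\tau_i^2+\sqrt{\lambda/\theta}.
\]
We can therefore write $\Sigma=\Sigma_1+\Sigma_2$ with $0\preceq\Sigma_1\preceq\tau_i^2I$, $\Sigma_2\succeq0$, and, by Lemma~\ref{lem:geometry}(1),
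\[
\tr\Sigma_2\le\theta^{-1/2}\,\Gamma\sqrt{1+2M\Gamma^2/\sigma_i^2}=\tO\big((1+\Gamma^2)/\tau_0\big).
\]
Summing over the $L+1$ calls at scale $0$ gives
\begin{equation}\label{eq:base}
\E\|y_0-s(X)+s(F_0)\|^2=\tO\big(d\tau_0^2+(1+\Gamma^2)/\tau_0\big).
\end{equation}
In the same way, $y_{i+1}-y_i=v_i+g+\xi$, where $v_i=s(F_i)-s(F_{i+1})$, the vector $g$ is a centered Gaussian with covariance at most $5(L+1)\tau_i^2I$, and $\E\|\xi\|^2=\tO((1+\Gamma^2)/\tau_0)$. Adding an independent centered Gaussian to $g$ can only increase $\E h_K(g)$, by convexity. Hence $\E h_K(g)=\tO(\tau_i\gamma)$.

\emph{One projection.} Let $m=|F_i|+|F_{i+1}|$, so that $v_i\in mK$, $m\le2Md$, and $m=\tO(\Gamma^2/\tau_i^2)$. The estimate $\hat m_i$ is independent of $g$ and satisfies $\E(\hat m_i-m)^2\le2/\theta$. Shrinking $v_i$ if necessary gives $v\in\hat m_iK$ with $\|v-v_i\|\le|\hat m_i-m|$. Let $p$ be the exact projection of $y_{i+1}-y_i$ onto $\hat m_iK$. Its optimality condition gives
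\[
\|p-v\|^2\le\ip{y_{i+1}-y_i-v}{p-v}\le2\hat m_ih_K(g)+\|\xi+v_i-v\|\,\|p-v\|,
\]
and therefore $\|p-v\|^2\le4\hat m_ih_K(g)+\|\xi+v_i-v\|^2$.

For a squared distance objective on a convex set of diameter $D$, $t\ge1$ Frank--Wolfe steps come within $4D^2/(t+2)$ of the minimum~\cite{J13}. This gap also bounds the squared distance to the minimizer. Here $D\le2\hat m_i$, so $\|p_i-p\|^2\le16$. (If $\hat m_i=0$, both points are zero.) Combining these bounds and using $\tau_0\le\tau_i=\tO(1)$,
\begin{equation}\label{eq:step}
\E\|p_i-v_i\|^2=\tO\Big(\Big(\frac{\Gamma^2}{\tau_i^2}+1\Big)\tau_i\gamma+\frac{1+\Gamma^2}{\tau_0}\Big)=\tO\Big(\frac{(1+\Gamma^2)(1+\gamma)}{\tau_0}\Big).
\end{equation}

\emph{The sum.} Since $F_J=\emptyset$, we have $s(X)=s(X)-s(F_0)+\sum_iv_i$. There are $\tO(1)$ terms, and $d\tau_0^2=1/\tau_0=d^{1/3}$. By \eqref{eq:base} and \eqref{eq:step}, the rescaled error is $\tO(d^{1/3})(1+\Gamma^2)(1+\gamma)$.

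\emph{Undoing the scaling.} Now let $\Gamma$ and $\gamma$ refer to the original body. Given $b$, the error is
\[
\tO(d^{1/3})\,(b^2+\Gamma^2)(1+\gamma/b)=\tO(d^{1/3})\,\big(b^2+b\gamma+\Gamma^2+\Gamma^2\gamma/b\big).
\]
Bounding $h_K$ by the support function of an optimal ellipse gives $b_0\le\Gamma$ and $\E h_K(g_0)^2\le\Gamma^2$. Thus $\gamma\le\Gamma$ and $\E b^2\le4\Gamma^2$. Moreover, $h_K$ is $b_0$-Lipschitz, so the Gaussian Poincar\'e inequality bounds the variance of $h_K(g_0)$ by $b_0^2$. It follows that
\[
\E[\gamma/b]\le1+\E|\gamma-h_K(g_0)|/b_0\le2 .
\]
Averaging over $b$ gives error $\tO(d^{1/3})\,\Gamma^2$.
\end{proof}

\subsection{Proofs For Oracle Lower Bounds}
We use the spherical cap bound~\cite{B97}: for a uniformly random unit vector $u\in\R^k$, a fixed unit vector $v$, and $t\ge0$,
\begin{equation}\label{eq:cap}
\P[\ip uv\ge t]\le e^{-kt^2/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:symmetry}]
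Assume $\kappa\le\sigma\sqrt d/23$. By invariance, $\E Z$ lies in $\spn Y$, so $\E Z=\sum_yc_yy$ for some coefficients $c_y$. Fix $y$, and let $E=\spn(Y\setminus\{y\})$. Let $u$ be the unit vector along the component of $y$ orthogonal to $E$, and let $\sigma_y=\ip uy\ge\sigma$. Then $\E\ip Zu=c_y\sigma_y$ and $\ip{s(Y)}u=\sigma_y$.

The projection of $Z_y$ onto $E^\perp$ is spherically symmetric. Its second moment is at most $\kappa^2$, because $s(Y\setminus\{y\})\in E$. Since $\dim E^\perp\ge d/2$, we get $\E\ip{Z_y}u^2\le2\kappa^2/d$. Also, $\E\ip Zu^2\le(\sigma_y+\kappa)^2$.

Let $P$ and $P_y$ be the laws of $Z$ and $Z_y$. The positive part of $P-3P_y$ has mass at most $2/d$ and is dominated by $P$. By Cauchy--Schwarz,
\[
c_y\sigma_y\le\E|\ip Zu|\le3\kappa\sqrt{2/d}+(\sigma_y+\kappa)\sqrt{2/d}.
\]
Hence $c_y\le4\sqrt2/23+\sqrt{2/d}\le1/2$. Every $\ip y{s(Y)}$ is nonnegative, so $\ip{\E Z}{s(Y)}\le\|s(Y)\|^2/2$. Therefore $\kappa\ge\|\E Z-s(Y)\|\ge\|s(Y)\|/2$.
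\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Run the algorithm with oracle $K_0$, and associate a vector $g$ with each query. For an optimization query, $g$ is the objective. For a projection query, $g$ is the query point minus the answer. If $g=0$, both oracles give the same answer. They also do if $|\ip gy|<r\|g\|$, because $r\|g\|\le h_{K_0}(g)$ and so $\ip g\cdot$ has the same maximizers over $K_0$ and $K_1$.

Each $g$ is $Y$-invariant. Its component in $E^\perp$, when nonzero, therefore has a uniformly random direction. For $g\ne0$, the event $|\ip gy|\ge r\|g\|$ requires the components of $g$ and $y$ in $E^\perp$ to have cosine at least $r/4$ in absolute value. By \eqref{eq:cap}, this has probability at most $2e^{-dr^2/64}$. A union bound shows that runs with the two oracles and the same randomness coincide, except with probability $2qe^{-dr^2/64}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
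Let $n=\lfloor d^{2/3}\rfloor$ and $r=2d^{-1/6}$. Define
\[
Y=\{e_j+\tfrac r2e_d:1\le j\le n\},\qquad K=CH(rB_2^d\cup\pm Y).
\]
For $y\in Y$, define $K_y$ in the same way from $Y\setminus\{y\}$. The ellipse with matrix $r^2I+2\sum_{j\le n}e_je_j^T$ contains all of these bodies, and its trace is at most $6d^{2/3}$. The set $Y$ is $1$-separated, its points have nonnegative inner products, and $\|s(Y)\|\ge nr/2\ge\sqrt d/2$.

Let $Z=\bar\calM^K(Y)$ and $Z_y=\bar\calM^{K_y}(Y\setminus\{y\})$. These have the invariance required by Lemma~\ref{lem:symmetry}. For $y=e_j+\frac r2e_d$, the vector $e_j$ is orthogonal to the other points, so the projection of $y$ onto their span has norm at most $r/2$. By Lemma~\ref{lem:hide}, the total variation distance between $Z_y$ and $\bar\calM^K(Y\setminus\{y\})$ is at most
\[
2\exp(d^{2/3}/20-d^{2/3}/16)\le1/(3d).
\]
Together with the privacy of $\bar\calM^K$, this gives $\P[Z\in S]\le3\P[Z_y\in S]+2/d$. By Lemma~\ref{lem:symmetry}, $\bar\calM$ has error at least $d/529$ on one of these $n+1$ instances. Then $\calM$ does too on some rotation of that instance, and rotation preserves $\Gamma$.
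\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cdp}]
Let $n=\lfloor\sqrt d\rfloor$, $m=\lfloor d^{1/4}/50\rfloor$, and $r=d^{-1/4}$. Let $K=CH(rB_2^d\cup\{\pm e_1,\ldots,\pm e_n\})$, so that $\Gamma(K)^2\le dr^2+n\le2\sqrt d$. Let $X$ contain $m$ copies of each of $e_1,\ldots,e_n$. Put $Z=\bar\calM^K(X)$ and $\kappa=(\E\|Z-s(X)\|^2)^{1/2}$. It suffices to show that $\kappa^2>nm^2/16$.

Suppose not. Then $\E(\ip Z{e_j}-m)^2\le m^2/16$ for some $j\le n$. Also, $m+2\kappa\le\sqrt d/16$ for large $d$. Let $\Pi$ project onto the orthogonal complement of $\{e_i:i\le n,\ i\ne j\}$, and define
\[
S=\{z:\ip z{e_j}\ge m/2,\ \|\Pi z\|\le\sqrt d/16\}.
\]
Two applications of Markov's inequality give $\P[Z\in S]\ge1/2$.

Let $X'$ be $X$ without the copies of $e_j$, and define $K'$ like $K$ but without $\pm e_j$. The vector $\Pi\bar\calM^{K'}(X')$ is spherically symmetric in dimension at least $d/2$. Applying \eqref{eq:cap} with $t=8m/\sqrt d$ gives $\P[\bar\calM^{K'}(X')\in S]\le e^{-16m^2}$. By Lemma~\ref{lem:hide},
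\[
\P[\bar\calM^K(X')\in S]\le e^{-16m^2}+2e^{-\sqrt d/128}\le3e^{-16m^2}.
\]
By data processing, the KL divergence of $Z$ from $\bar\calM^K(X')$ is at least $\frac12(16m^2-\ln3)-\ln2>m^2$. This contradicts Lemma~\ref{lem:renyi}(3).
\end{proof}

\section{Proofs For Blind}\label{app:blind}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Privacy and running time follow from Section~\ref{sec:release}. Write $\omega=\omega(X)$, and let $i^*$ be the first index with $\sigma_{i^*}\sqrt d>\omega$. It exists because $\omega\le\sqrt d$ and $\sigma_J>1$. By minimality,
\[
\tau_{i^*}\sqrt d\le\max\{\eta,\ 4\omega/\sqrt\theta\}.
\]
Condition on the score noise of a good run, and fix $i\ge i^*$. Note that $\omega\le\tau_i\sqrt d$. If $Y\subseteq X$ is $\sigma_i$-separated, Definition~\ref{def:omega} shows that the sum of every subset of $Y$ has norm at most $\omega$. Averaging over random signs gives
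\[
\sum_{y\in Y}\|y\|^2=\E\Big\|\sum_{y\in Y}\pm y\Big\|^2\le4\omega^2 .
\]
Lemma~\ref{lem:leftovers} now gives $\|s(F_i)\|\le M\omega$. It also gives $\tr W\le\alpha(2M/\alpha)\cdot4\omega^2=8M\omega^2$ in every call after the first. In the first call, $\tr W\le\max_x\|x\|^2\le\omega^2$.

Since $\Sigma\preceq\tau_i^2I+W$, the Gaussian noise $G$ in $y_i$ has $\E\|G\|^2\le V$, where $V=9(L+1)Md\tau_i^2$. Diagonalizing its covariance and applying Jensen's inequality gives $\E\exp(\|G\|^2/4V)\le\sqrt2$. Except with probability $\sqrt2e^{-100L}$, we thus have $\|G\|\le20\sqrt{LV}\le M\tau_i\sqrt d$. Ignoring rare events,
\[
\|y_i-s(X)\|\le2M\tau_i\sqrt d\quad\text{for all }i\ge i^* .
\]
Then $i^*$ satisfies \eqref{eq:lepski}, so the selected index is at most $i^*$. By \eqref{eq:lepski} again, the output is within $4M\tau_{i^*}\sqrt d$ of $y_{i^*}$. Its distance from $s(X)$ is at most $6M\tau_{i^*}\sqrt d=\tO(\omega+\eta)$.
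\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Assume $\omega=\omega(X)>0$, and take a set attaining it. This set is $(\omega/\sqrt d)$-separated, so it has at most $d$ points. Split it into two parts of size at most $(d+1)/2$. The sum of one part has norm at least $\omega/2$. Among the subsets of that part, let $Y$ maximize $\|s(Y)\|$. Then $\|s(Y)\|\ge\omega/2$. Moreover, $\ip y{s(Y)}\ge0$ for each $y\in Y$, since otherwise removing $y$ would increase the norm.

Apply Lemma~\ref{lem:symmetry} to $Z=\bar\calM(Y)$ and $Z_y=\bar\calM(Y\setminus\{y\})$. On one of these databases, $\bar\calM$ has error at least $\min\{\omega/4,\omega/23\}^2=\omega^2/529$. So does $\calM$ on some rotation of it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
The upper bound combines Theorem~\ref{thm:blind} with Lemma~\ref{lem:geometry}(3). For the lower bound, let $n=\lfloor d^{1/3}\rfloor$ and
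\[
X=\{\tfrac13(e_d+e_j/\sqrt n):1\le j\le n\}.
\]
Let $K$ be the ellipse with matrix $\frac29e_de_d^T+\frac2{9n}\sum_{j\le n}e_je_j^T+\frac1{2d}I$. It contains $X$, and $\Gamma(K)\le1$. We have $\|s(X)\|\ge n/3$ and $\sqrt d\,\sep(X)\ge\sqrt{d/n}/3\ge n/3$. Thus $\omega(X)\ge n/3$, and Theorem~\ref{thm:instance} gives the claim for a rotation of $K$.
\end{proof}

\section{Proofs For Ellipse}\label{app:ellipse}

\begin{proof}[Proof of Theorem~\ref{thm:ellipse}]
The diagonal matrix with entries $d\,h_K(e_j)^2$ defines an ellipse containing the bounding box of $K$. Its trace is $d\sum_jh_K(e_j)^2\le d\,\Gamma(K)^2$.

For the lower bound, symmetrize the algorithm, rotating its output ellipse back. This does not change the law of $\tr\Sigma$ when the body is a ball. Let $r^2=64\ln(24q)/d$, $K_0=rB_2^d$, and $K_1=CH(K_0\cup\{\pm e_1\})$. Apply Lemma~\ref{lem:hide} with $Y=\emptyset$. It shows that with oracle $K_0$, the ellipse contains $e_1$ with probability at least $2/3-1/12=7/12$. By invariance, it contains an independent uniformly random unit vector $u$ with the same probability.

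If $\tr\Sigma<d/8$, then at least half of the eigenvalues of $\Sigma$ are below $1/4$. The ellipse can then contain $u$ only if the projection of $u$ onto their eigenvectors has squared norm at most $1/4$. This squared norm has mean at least $1/2$ and variance $O(1/d)$, so that event has probability $O(1/d)$. For large $d$, we conclude that $\tr\Sigma\ge d/8$ with probability at least $1/2$. Since $\Gamma(K_0)^2=dr^2=64\ln(24q)$, the theorem follows.
\end{proof}

\end{document}
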